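\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\Wt}{\widetilde{W}}
\newcommand{\its}{\operatorname{it}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Sharp iteration counts for BDDC with subobjects on uniform partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The BDDC-SO preconditioner of Badia, Mart\'in and Nguyen has condition number
$O(\ell^2)$, where $\ell=\log(L/h)$ and $L$ and $h$ are the sizes of the
subobjects and the elements. Conjugate gradients therefore reach a fixed
tolerance in $O(\ell)$ iterations. We study how far this count can be lowered
for the Poisson problem on uniform Cartesian meshes and partitions, for the
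worst right-hand side and in exact arithmetic. In three dimensions its order
cannot be lowered. In two dimensions, with all subedges and vertices
constrained, the condition number is still of order $\ell^2$, but
$O(\sqrt{\ell}+\ell/\log(\ell H/L))$ iterations suffice for any number of
subdomains of size $H$. We prove matching lower bounds in two regimes. The
count is of order $\sqrt\ell$ if $\log(H/L)\ge\sqrt\ell$. It is of order
$\ell/\log\ell$ if $H/L$ is fixed, $H/h$ is even and there are sufficiently
many subdomains. The second regime includes standard BDDC with vertex and edge
constraints.
\end{abstract}

\begin{keyword}
BDDC \sep subobjects \sep conjugate gradients \sep lower bounds \sep
eigenvalue clusters
\MSC[2010] 65N55 \sep 65F08 \sep 65F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

The convergence theory of the BDDC method \cite{Do} rests on the condition
number estimate $\kappa\le C(1+\log(H/h))^2$, for subdomains of size $H$ and
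elements of size $h$ \cite{MD,MDT}. Badia, Mart\'in and Nguyen \cite{BMN} cut
the subdomain edges and faces into subobjects of size $L$ and attach the
constraints to these. For the resulting method, BDDC-SO, they obtain
\begin{equation}\label{eq:bmn}
\kappa\le C(1+\ell)^2,\qquad \ell=\log(L/h).
\end{equation}
The Chebyshev estimate turns \eqref{eq:bmn} into a bound of $O(\ell)$
iterations of the preconditioned conjugate gradient (PCG) method.

As a statement about $\kappa$, the squared logarithm is known to be sharp for
standard BDDC in two dimensions \cite{BS07}, and for related substructuring
methods in two and three dimensions \cite{BS00,BH}. Condition numbers on
periodic partitions have also been computed by local Fourier analysis
\cite{BHM}. However, the number of iterations depends on the whole spectrum.
An isolated large eigenvalue costs only one iteration \cite{AL}, but here every
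cross point produces large eigenvalues, so this observation gives nothing that
is uniform in the number of subdomains. We know of no earlier lower bound that
makes the iteration count grow with $\ell$, and of no uniform upper bound that
is $o(\ell)$.

In this work, we prove bounds of both kinds for the Poisson problem on uniform
Cartesian meshes and partitions. Let $\its$ be the number of PCG iterations
needed in exact arithmetic, for a fixed tolerance and the worst right-hand
side. In three dimensions, $\its$ is of order $\ell$ for every selection of
subobjects that satisfies \eqref{eq:bmn} (Theorem~\ref{thm:3d}). In two
dimensions, with all subobjects selected, $\kappa$ is of order $\ell^2$ and yet
\[
c\sqrt\ell\le\its\le C\Big(\sqrt\ell+\frac{\ell}{\log(\ell H/L)}\Big)
\]
for any number of subdomains. The second term is attained when $H/L$ is fixed,
$H/h$ is even and there are sufficiently many subdomains
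(Theorem~\ref{thm:2d}).

Thus the ratio $H/L$, which does not appear in \eqref{eq:bmn}, changes the
order of the iteration count from $\sqrt\kappa/\log\kappa$ to $\kappa^{1/4}$.
The reason is that in two dimensions the large eigenvalues form clusters. The
subobjects that lie between two cross points shield them from each other, and
this makes the clusters narrow. In three dimensions, waves running along the
subdomain edges fill the gaps in the spectrum.

\section{Model problem and the BDDC-SO preconditioner}\label{sec:model}

Let $\Omega=(0,1)^n$, $n=2,3$, be divided into $N^n$ squares or cubes
$\Omega_i$ of side $H$, with $N\ge2$. Each of them is divided into $M^n$
subsubdomains of side $L$, where $M=H/L\ge1$, and each subsubdomain into
elements of side $h$. Let $U\subset H^1_0(\Omega)$ be the space of continuous
piecewise bilinear or trilinear functions, and $I_h$ the nodal interpolation.
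For a given $F\in U'$, we seek $u\in U$ with
$\int_\Omega\nabla u\cdot\nabla v=\langle F,v\rangle$ for all $v\in U$.

We keep the notation of \cite{BMN}. The space $W\supset U$ allows jumps across
the interface $\Gamma$ of the subdomains. On $W$ we put
$a(w,v)=\sum_i\int_{\Omega_i}\nabla w\cdot\nabla v$ and $\|w\|^2=a(w,w)$, while
$\|\cdot\|_0$ is the $L^2$ norm. The \emph{interior} functions are those that
vanish on $\Gamma$, and $P$ is the $a$-orthogonal projection onto them. The
subobjects are the vertices, edges and faces of subsubdomains that lie in
$\Gamma$. The space $\Wt$ consists of the $w\in W$ whose values or integral
means on the selected subobjects are the same from all sides. On our
partitions, the weighting operator $E:W\to U$ of \cite{BMN} takes the
arithmetic mean at each node. Standard BDDC is the case $M=1$.

For $n=2$ we select all subobjects. For $n=3$ we allow any selection for which
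$a$ is definite on $\Wt$ and $\kappa\le C_0\ell^2$. By \cite{BMN}, selecting
all subobjects is one such choice. The positive constants $c$ and $C$ are
absolute, except that for $n=3$ they may depend on $C_0$, and in
Lemma~\ref{lem:bands} and Theorem~\ref{thm:2d}(b) on $M$. \emph{We always
assume that $L/h$ exceeds a constant of the same kind.}

The preconditioned operator is $P+QQ^*$, where $Q=(I-P)E:\Wt\to U$ and adjoints
refer to $a$. It is convenient to work with
\[
G=I-P-Q=(I-P)(I-E):\Wt\to\Wt .
\]
Thus $Gw$ is the discrete harmonic function with interface values $w-Ew$. The
operator $\Pi=P+Q$ is a projection onto $U$, and $\Pi\Pi^*=P+QQ^*$ because
$QP=0$. If $Z$ is the restriction of $\Pi$ to $U^\perp$, then $\Pi\Pi^*=I+ZZ^*$
on $U$, whereas $G^*G$ is $0$ on $U$ and $I+Z^*Z$ on $U^\perp$. This gives a
familiar fact, cf.\ \cite{MDT}: the preconditioned spectrum is
$\{s^2:s\in S\}$, where $S$ consists of $1$ and the nonzero singular values of
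$G$.

For $0<\eps\le1/2$, let $\its(\eps)$ be the least number of PCG iterations
that, in exact arithmetic, reduces the energy norm of the error by the factor
$\eps$ for every $F$. Greenbaum \cite{Gr79} showed that the min-max polynomial
bound for conjugate gradients is attained at each step by some initial error.
Hence
\begin{equation}\label{eq:it}
\its(\eps)=\min\{\deg p:\ p(0)=1,\ |p(s^2)|\le\eps\ \text{for all }s\in S\}.
\end{equation}
In particular, $\its(1/2)\le\its(\eps)\le\lceil\log_2(1/\eps)\rceil\its(1/2)$.
The Chebyshev estimate is $\its(\eps)\le C\sqrt\kappa\log(1/\eps)$.

The following lemma carries eigenvalues from one problem to another.

\begin{lemma}\label{lem:transfer}
For $j=1,2$, let $(V_j,a_j)$ be a finite-dimensional Hilbert space with a
subspace of interior functions, and let $G_j:V_j\to V_j$ have range orthogonal
to that subspace. Let $J:V_1\to V_2$ and $J':V_2\to V_1$ be linear maps such
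that $G_2J-JG_1$ and $G_1J'-J'G_2$ take interior values. Put
\[
\beta(w,v)=a_2(Jw,v)-a_1(w,J'v),\qquad
\eta(w)=\sup_{v\ne0}|\beta(w,v)|/\|v\|.
\]
If $G_1^*G_1y=\lambda y$, then
$\dist(\lambda,\spec G_2^*G_2)\,\|Jy\|\le\|G_2\|\,\eta(G_1y)+\lambda\,\eta(y)$.
\end{lemma}

\begin{proof}
For $v\in V_2$, orthogonality to the interior functions gives
\begin{align*}
a_2(G_2Jy,G_2v)&=a_2(JG_1y,G_2v)=a_1(G_1y,G_1J'v)+\beta(G_1y,G_2v)\\
&=\lambda a_2(Jy,v)-\lambda\beta(y,v)+\beta(G_1y,G_2v).
\end{align*}
This bounds $\|(G_2^*G_2-\lambda)Jy\|$, and $G_2^*G_2$ is self-adjoint. \qed
\end{proof}

\section{The spectrum of the preconditioned operator}\label{sec:spectrum}

\subsection{Position of the clusters in two dimensions}

Let $n=2$. For each subedge $e$, fix $b_e\in W$ with $\|b_e\|\le C$ that is odd
across $e$, is supported within distance $L/4$ of the midpoint of $e$, and has
mean jump $1$ on $e$. Let $Rw=w-\sum_e\langle w\rangle_eb_e$, where
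$\langle w\rangle_e$ is the mean jump of $w$ on $e$. If $w\in W$ satisfies the
vertex constraints, then $Rw\in\Wt$.

A \emph{cross point} $p$ is a vertex shared by four subdomains, which we number
counterclockwise modulo $4$. We use polar coordinates $(r,\phi)$ about $p$ and
put $t=\log(r/h)$ and $T=\log(L/(4h))$. For $0\le t\le T$, let $\bar w_j(t)$ be
the mean of $w$ over the $j$th quarter circle, and let
$f_p=(\bar w_1-\bar w_3,\ \bar w_2-\bar w_4)$. Define the vector field
\[
Dw=\frac{\bar w_{j-1}-\bar w_{j+1}}{\pi r}\,e_\phi
\]
on the $j$th quarter of each annulus $h<r<L/4$, and $Dw=0$ elsewhere. Then
\begin{equation}\label{eq:1d}
\|Dw\|_0^2=\frac1\pi\sum_p\int_0^T|f_p|^2\,dt,\qquad
\|w\|^2\ge\frac\pi2\sum_{p,j}\int_0^T|\bar w_j'|^2\,dt
\ge\frac\pi4\sum_p\int_0^T|f_p'|^2\,dt .
\end{equation}

\begin{lemma}\label{lem:field}
For $w\in\Wt$, we have $\|\nabla Gw-Dw\|_0\le C\|w\|$ and
$\sum_p(|f_p(0)|^2+|f_p(T)|^2)\le C\|w\|^2$.
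\end{lemma}

\begin{proof}
We use the cutoff technique of \cite[Chapter~4]{TW} and keep its leading term.
For a side $\gamma\subset\Gamma$ of $\Omega_i$, let $g_\gamma=(w-w^\gamma)/2$
on $\Omega_i$, where $w^\gamma$ is the mirror image of $w$ in $\gamma$. Let $r$
be the distance to the nearer endpoint of $\gamma$, and let $\phi$ be the angle
there, measured from $\gamma$. The function $g_\gamma$ vanishes at the
endpoints and has mean zero on each subedge of $\gamma$. On the strip
$A_\gamma$ of subsubdomains along $\gamma$, the Poincar\'e and discrete Sobolev
inequalities therefore give
\begin{equation}\label{eq:g}
\|g_\gamma\|_{L^2(A_\gamma)}\le CL|g_\gamma|_{H^1(A_\gamma)},\qquad
|g_\gamma(x)|^2\le C\Big(1+\log\frac rh\Big)|g_\gamma|^2_{H^1(A_\gamma)}
\quad(h\le r\le L/2).
\end{equation}
Let $\psi(r)$ be $1$ for $r\le L/4$, $0$ for $r\ge L/2$ and linear in between,
and put
\[
\vartheta_\gamma=\psi\,(1-2\phi/\pi)+(1-\psi)\,(1-4\dist(x,\gamma)/L)_+ .
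\]
This function is $1$ on $\gamma$ and $0$ on the other sides. Hence
$v=I_h\sum_\gamma\vartheta_\gamma g_\gamma$, with value $0$ at the corners,
equals $w-Ew$ on $\partial\Omega_i$.

On an element $K$ that contains no endpoint of $\gamma$, we split $g_\gamma$
into its mean $g_K$ and the remainder, and obtain
\[
|(I_h-I)(\vartheta_\gamma g_\gamma)|_{H^1(K)}
\le C|g_\gamma|_{H^1(K)}+|g_K|\,|(I_h-I)\vartheta_\gamma|_{H^1(K)} .
\]
Here $|\nabla(I_h-I)\vartheta_\gamma|$ is at most $Ch/r^2$ if $K$ lies in
$r<L/4$, and at most $C/L$ otherwise. By \eqref{eq:g}, the squares of these
errors sum to at most $C|g_\gamma|^2_{H^1(A_\gamma)}$. The same bound holds on
the two corner elements, where $|g_\gamma|\le C(r/h)|g_\gamma|_{H^1(K)}$. Up to
an $L^2$ error $C\|w\|$, the field $\nabla v$ is thus
$\sum_\gamma g_\gamma\nabla\vartheta_\gamma$ restricted to the quarter annuli
$h<r<L/4$.

At an endpoint on $\partial\Omega$, the function $g_\gamma$ vanishes at one end
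of each arc, so the $L^2$ norm of $g_\gamma/r$ is at most
$C|g_\gamma|_{H^1(A_\gamma)}$. At a cross point, the Poincar\'e inequality on
arcs lets us replace $g_\gamma$ by its angular mean, with the same error. What
remains is $Dw$, and so $\|\nabla v-Dw\|_0\le C\|w\|$. Integration in $\phi$
shows that $Dw$ is orthogonal to the gradient of every interior function. Hence
$\|Pv\|\le\|\nabla v-Dw\|_0$, and the first claim follows from $Gw=v-Pv$.

Finally, $\bar w_j-\bar w_{j+1}$ is twice the angular mean of some $g_\gamma$.
The second claim follows from \eqref{eq:g} at $t=0$, and from \eqref{eq:g} and
the trace inequality at $t=T$. \qed
\end{proof}

Let $s_1\ge s_2\ge\cdots$ be the singular values of $G$, and put
\[
\nu=2(N-1)^2,\qquad \sigma_k=\frac{2\ell}{\pi^2k}.
\]

\begin{lemma}\label{lem:position}
If $1\le k\le\ell$ and $\nu(k-1)<i\le\nu k$, then
$|s_i-\sigma_k|\le C(1+\sqrt\ell/k)$.
\end{lemma}

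\begin{proof}
By Lemma~\ref{lem:field} and the min-max principle, we may replace $G$ by $D$.
Extend each $f_p$ linearly to $[-\sqrt\ell,T+\sqrt\ell]$ so that it vanishes at
both ends. By \eqref{eq:1d} and Lemma~\ref{lem:field}, the extensions satisfy
$\frac\pi4\sum_p\int|f_p'|^2\le(1+C/\sqrt\ell)\|w\|^2$. Their first $k-1$ sine
coefficients vanish on a subspace of codimension at most $\nu(k-1)$. On that
subspace,
\[
\|Dw\|_0^2\le\frac{4(T+2\sqrt\ell)^2}{\pi^4k^2}
\Big(1+\frac C{\sqrt\ell}\Big)\|w\|^2 ,
\]
which gives the upper bound.

For the lower bound, take the components of each $f_p$ in the span of the first
$k$ sines on $[\sqrt\ell,T-\sqrt\ell]$, extended by zero. Let $w^0$ equal
$\pm f_{p,1}/2$ in quadrants $1,3$ and $\pm f_{p,2}/2$ in quadrants $2,4$. This
defines a space of dimension $\nu k$ on which \eqref{eq:1d} holds with
equality, so that $\|Dw^0\|_0\ge\sigma_k(1-C/\sqrt\ell)\|w^0\|$. Since
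$k\le\ell$, the quantities $|f_p|/\sqrt\ell$, $|f_p'|$ and $|f_p''|$ are at
most $C\|f_p'\|_{L^2}$ on the interval. On the support of $w^0$, both $h/r$ and
$r/L$ are at most $e^{-\sqrt\ell}$. The first ratio controls the interpolation
error, including that on the elements cut by the two bounding circles. The
second controls the mean jumps. Hence $w=RI_hw^0\in\Wt$ satisfies
\[
\|w-w^0\|+\|D(w-w^0)\|_0\le C\sqrt\ell\,e^{-\sqrt\ell/2}\|w^0\|
\le C\ell^{-1}\|w^0\| ,
\]
and the lower bound follows. \qed
\end{proof}

\subsection{Width of the clusters in two dimensions}

We first show that the clusters shrink as $M$ grows. The proof localizes an
eigenfunction by a partition of unity, as is customary for Schr\"odinger
operators.

\begin{lemma}\label{lem:shield}
Let $\Sigma_2$ be the spectrum of $G^*G$ for $N=2$. For every $N$, with the
same $M$ and $L/h$, each eigenvalue of $G^*G$ lies within $C\ell^2/M$ of
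$\Sigma_2$.
\end{lemma}

\begin{proof}
Rescale so that $H=1$ and $L=1/M$. As $0\in\Sigma_2$, we may assume that
$G^*Gy=\lambda y$ with $\lambda>0$ and $\|y\|=1$. Then $y\perp U$. We claim
that
\begin{equation}\label{eq:L2}
\|y\|_0\le CL\|y\|,\qquad \|Gy\|_0\le CL\|Gy\| .
\end{equation}
This is the duality argument for nonconforming elements \cite{CR}. Let
$u\in H^1_0(\Omega)$ solve $-\Delta u=y$, so that $|u|_{H^2}\le\|y\|_0$. Then
\[
\|y\|_0^2=a(y,u-I_hu)-\sum_e\int_e\partial_nu\,[y].
\]
The jump $[y]$ has mean zero on each subedge $e$, so we may subtract from
$\partial_nu$ its mean on $e$. The trace and Poincar\'e inequalities on the
adjacent subsubdomains then bound the right-hand side by $CL|u|_{H^2}\|y\|$.
The same argument applies to $Gy$ on each $\Omega_i$, because $Gy$ is discrete
harmonic and has mean zero on each subedge of $\partial\Omega_i$. This proves
\eqref{eq:L2}.

Let $\mathcal N_p$ be the square formed by the four subdomains at a cross point
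$p$. Let $\Wt_p$ consist of the functions in $\Wt$ that vanish outside
$\mathcal N_p$ and on $\partial\mathcal N_p$. This space is invariant under $G$
and is a copy of the space for $N=2$. For $1\le j\le N-1$, let $\psi_j(x)$ be
$\cos^2(\pi(x-j)/2)$ for $|x-j|\le1$ and zero otherwise, except that $\psi_1=1$
on $[0,1]$ and $\psi_{N-1}=1$ on $[N-1,N]$. The products
$\chi_p=\psi_{p_1}(x_1)\psi_{p_2}(x_2)$ sum to one and have zero normal
derivative on every $\partial\Omega_i$. Put
\[
J_pw=RI_h(\chi_pw)\in\Wt_p,\qquad w\in\Wt .
\]
Then $\sum_pJ_p=I$. Moreover, $GJ_pw-J_pGw$ is interior, since $w$ and $Gw$
have the same jumps and $Eb_e=0$ on $\Gamma$.

On each element $K$ we have
$|(I_h-I)(\chi_pw)|_{H^1(K)}\le Ch\|w\|_{H^1(K)}$. As $\langle w\rangle_e=0$
and $\chi_p$ varies by at most $CL$ on $e$, the mean jump of $I_h(\chi_pw)$ on
$e$ is at most $CL$ times the energy norm of $w$ on the two adjacent
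subsubdomains. Thus $\|J_pw-\chi_pw\|\le CL\|w\|_{H^1(\mathcal N_p)}$, in the
broken norm. For $v\in\Wt_p$, integration by parts on each subdomain gives
\[
a(\chi_pw,v)-a(w,\chi_pv)
=\sum_i\int_{\Omega_i}w\,(2\nabla\chi_p\cdot\nabla v+v\Delta\chi_p),
\]
and $\|v\|_0\le C\|v\|$ by the Friedrichs inequality. Hence
Lemma~\ref{lem:transfer} applies to $V_1=\Wt$ and $V_2=\Wt_p$, with both maps
given by $J_p$ and with
\[
\eta(w)\le C\big(L|w|_{H^1(\mathcal N_p)}+\|w\|_{L^2(\mathcal N_p)}\big).
\]
We square its conclusion and sum over $p$. The claim follows from
\eqref{eq:L2}, from $1\le4\sum_p\|J_py\|^2$, and from the bound
$\|G\|\le C\ell$ of Lemma~\ref{lem:position}. \qed
\end{proof}

For fixed $M$, on the other hand, the leading clusters fill intervals as $N$
grows. To see this we use Bloch waves, as in \cite{BHM}, and show that the
eigenvalues depend on the wave number.

\begin{lemma}\label{lem:bands}
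Fix $M$ and let $H/h$ be even. There is a constant $C_1$ with the following
property. For each $k\le\sqrt\ell/C_1$, there is an interval $I_k$ of length
$1/\ell$, within distance $C\sqrt\ell/k$ of $\sigma_k$, such that
$\dist(s,S)\to0$ for all $s\in I_k$ as $N\to\infty$ with $L/h$ fixed.
\end{lemma}

\begin{proof}
\emph{Step 1: Bloch waves.} Rescale so that $H=1$, and extend the partition to
the plane. For $0\le\theta\le\pi$, let $\Wt^\theta$ be the space of complex
functions that satisfy the constraints and
\[
w(x_1+1,x_2)=e^{i\theta}w(x),\qquad w(x_1,x_2+1)=-w(x),\qquad
w(x_1,-x_2)=w(x),
\]
with the energy of one subdomain. Let $\Phi$ be the following set of
functionals: the values at those of $0,L,2L,\dots$ that are below $1/2$, and
the means over the subedges contained in $[0,1/2]$. An element of $\Wt^\theta$
is a finite element function on $(0,1)^2$, odd about $x_2=1/2$, with
$\varphi(w(1,\cdot))=e^{i\theta}\varphi(w(0,\cdot))$ for all $\varphi\in\Phi$.
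These conditions are linearly independent. Therefore the $k$th largest
eigenvalue $\lambda_k(\theta)$ of $G^*G$ on $\Wt^\theta$ is continuous in
$\theta$.

An eigenfunction $y$ satisfies $a(Gy,Gv)=\lambda_k(\theta)a(y,v)$ on the plane
for every compactly supported $v$ that obeys the constraints. To see this, test
with the sum of the translates and reflections of $v$, taken with the phases
above. Now restrict $y$ to $(0,N)^2$, set its boundary nodal values to zero and
apply $R$. The result $y_N\in\Wt$ differs from $y$, and $Gy_N$ from $Gy$, on
$O(N)$ of the subdomains of $(0,N)^2$. Its residual therefore has norm
$O(\sqrt N)$, while $\|y_N\|$ is of order $N$. Hence
$\dist(\lambda_k(\theta),\spec G^*G)\to0$.

\emph{Step 2: the two extreme wave numbers.} For $\theta=0,\pi$, split
$\Wt^\theta$ into the functions that are even and odd in $x_1$. The even ones
are continuous, so $G$ annihilates them. The odd ones may be taken real and are
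determined by their restriction to $(0,1/2)^2$, on which we now work. For
$\theta=\pi$ they form the space $V_\pi$ of functions that vanish on $x_2=1/2$
and satisfy $\varphi(w(0,\cdot))=0$ for all $\varphi\in\Phi$. For $\theta=0$
they form the subspace $V_0$ of those that also vanish on $x_1=1/2$. The
function $G_\theta w$ has the least energy in $V_\theta$ among those equal to
$w$ on $x_1=0$ and to zero on $x_2=0$.

The estimates in Lemma~\ref{lem:field} are local, so they hold here with
$Dw=2\bar w\,e_\phi/(\pi r)$, where $\bar w(t)$ is the mean over the quarter
circle. The proof of Lemma~\ref{lem:position}, with this single profile, gives
\[
\big|\sqrt{\lambda_k(\theta)}-\sigma_k\big|\le C\sqrt\ell/k,\qquad
\theta=0,\pi,\quad k\le\sqrt\ell .
\]
In particular, $\sqrt{\lambda_k(\theta)}\le\ell/2$. By Step~1, it is enough to
show that $|\lambda_k(0)-\lambda_k(\pi)|\ge1$. We write
$\lambda_\theta=\lambda_k(\theta)$ and let $y_\theta\in V_\theta$ be a unit
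eigenfunction. Note that $\lambda_\theta\ge cC_1^2\ell$. The constants below do
not depend on $C_1$ once it is large.

Let $\widehat V_0\subset\widehat V_\pi$ be the spaces obtained by dropping the
condition $w(0)=0$. Fix $\chi\in\widehat V_0$ with $\chi=1$ for $r\le L/4$ and
$\|\chi\|\le C$, and put $\alpha_\theta=a(y_\theta,\chi)$.

\emph{Step 3: $|\alpha_\theta|\ge c/\sqrt\ell$.} We omit the index $\theta$ and
put $\omega=2/(\pi\sqrt\lambda)\le C/(C_1\sqrt\ell)$. For $0\le t_0\le T$, let
$g(t)=\sin(\omega(t-t_0)_+)$. Let $v^0=g(t)$ for $r\le L/4$ and $v^0=g(T)\chi$
elsewhere. The function $v^0-g(T)\chi$ is radial, and its first two piecewise
$t$-derivatives are at most $\omega$. Its interpolation error in the energy
norm and its mean on the first subedge are therefore $O(\omega)$. Interpolating
and correcting that mean, we obtain $v\in V_0$ with
\[
\|v-v^0\|+\|D(v-v^0)\|_0\le C\omega,\qquad \|v\|\le C,\qquad
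\|Dv^0\|_0\le C\sqrt\ell .
\]
Together with Lemma~\ref{lem:field} and $\lambda\ge\ell$, this gives
\[
a(y,v)=\frac\pi2\int_{t_0}^T\bar y'g'\,dt+g(T)\alpha+O(\omega),\qquad
a(Gy,Gv)=\frac2\pi\int_{t_0}^T\bar yg\,dt+O(\sqrt\lambda).
\]
We insert these expressions in $a(y,v)=\lambda^{-1}a(Gy,Gv)$ and integrate by
parts, using $g''=-\omega^2g$. The result is
\[
\tfrac\pi2\big(\bar y(T)g'(T)-\omega\bar y(t_0)\big)+g(T)\alpha=O(\omega).
\]
Since $|\bar y(T)|\le C$ and $t_0$ is arbitrary,
$\omega\max|\bar y|\le C|\alpha|+C\omega$. On the other hand,
$\sqrt\lambda=\|Gy\|\le\sqrt\ell\max|\bar y|+C$, so that
$\omega\max|\bar y|\ge c/\sqrt\ell$. The claim follows when $C_1$ is large.

\emph{Step 4: the difference of the two spaces.} Let $\mathcal R$ be the
orthogonal complement of $\widehat V_0$ in $\widehat V_\pi$, and let
$\rho\in\mathcal R$. For finite element functions $v$ supported in $r<L/2$, at
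most one constraint is active. Hence $a(\rho,v)=\mu\int v(0,x_2)\,dx_2$ for
such $v$, with $|\mu|\le C\|\rho\|$. The even extension of $\rho+\mu x_1$
across both axes is then discrete harmonic in $r<L/2$. The interior estimates
for elliptic difference equations \cite{TWe} bound such a function and its
gradient on $r\le L/4$ by $C$ times its $L^2$ norm on $r<L/2$. Thus
$|\rho|+|\nabla\rho|\le C\|\rho\|$ for $r\le L/4$. By Lemma~\ref{lem:field},
the function $\rho^\circ=\rho-\rho(0)\chi\in V_\pi$ satisfies
\begin{equation}\label{eq:rho}
\|\rho^\circ\|+\|G_\pi\rho^\circ\|\le C\|\rho\| .
\end{equation}
Testing the equation for $y_\pi$ with $\rho^\circ$, we find
\begin{equation}\label{eq:riesz}
a(y_\pi,\rho)=\alpha_\pi\rho(0)+O(\lambda_\pi^{-1/2}\|\rho\|),\qquad
\rho\in\mathcal R .
\end{equation}

Let $\rho_*\in\mathcal R$ represent the functional $\rho\mapsto\rho(0)$. We
have just seen that $\|\rho_*\|\le C$, and we claim that $\|\rho_*\|\ge c$. By
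density, the functionals in $\Phi$ are linearly independent on the span of
finitely many of the functions $\cos((2j+1)\pi x_2)$, whose number depends only
on $M$. For small $h$, the interpolant of
$\cosh(\xi_jx_1)\cos((2j+1)\pi x_2)$ is discrete harmonic in the plane for some
$\xi_j=(2j+1)\pi+o(1)$. It is even in both variables, and so it is orthogonal
to $\widehat V_0$. Some combination of these interpolants, with bounded
coefficients, has value $1$ at the origin and is annihilated by the other
members of $\Phi$. This combination lies in $\mathcal R$, which proves the
claim.

From now on, let $\rho$ be the orthogonal projection of $y_\pi$ onto
$\mathcal R$. By \eqref{eq:riesz},
$\|\rho-\alpha_\pi\rho_*\|\le C\lambda_\pi^{-1/2}$. For large $C_1$, Step~3
then yields $\|\rho\|\le C|\alpha_\pi|$ and $|\rho(0)|\ge c|\alpha_\pi|$.

\emph{Step 5: comparison.} The function $v=y_\pi-\rho^\circ$ lies in $V_0$, has
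$\|v\|\le C$, and satisfies $a(y_0,v)=a(y_0,y_\pi)+\rho(0)\alpha_0$. For
$w\in V_0$, the minimality of $G_\pi w$ and Lemma~\ref{lem:field} give
\[
\|G_0w\|^2-\|G_\pi w\|^2=\|G_0w-G_\pi w\|^2\le C\|w\|^2 .
\]
By polarization and \eqref{eq:rho},
\[
\lambda_0a(y_0,v)=a(G_\pi y_0,G_\pi v)+O(1)
=\lambda_\pi a(y_0,y_\pi)+O\big(1+\sqrt{\lambda_0}\,\|\rho\|\big).
\]
As $|a(y_0,y_\pi)|\le1$, we conclude that
\[
|\lambda_\pi-\lambda_0|
\ge\lambda_0|\alpha_\pi|\big(c|\alpha_0|-C\lambda_0^{-1/2}\big)-C
\ge c\lambda_0/\ell-C\ge1
\]
when $C_1$ is large. \qed
\end{proof}

\subsection{Absence of gaps in three dimensions}

\begin{lemma}\label{lem:dense}
Let $n=3$. There are constants $C_2\ge2$ and $c_2>0$ such that every point of
$[C_2,c_2\ell^2]$ lies within $C\ell^2\sqrt{h/L}$ of an eigenvalue of $G^*G$.
\end{lemma}

\begin{proof}
Let $W_\square$ be the space $W$ of the two-dimensional cross section, without
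constraints. For $\tau>0$, equip it with
$a_\tau(w,v)=a(w,v)+\tau^2\int wv$. Let $G_\tau=(I-P_\tau)(I-E)$, where
$P_\tau$ is the $a_\tau$-orthogonal projection onto the interior functions. The
norm $s(\tau)$ of $G_\tau$ is continuous in $\tau$. The inverse inequality and
the $L^2$ stability of $E$ give $s(1/h)\le C$.

Let $\tau_0=(Lh)^{-1/2}$. In one subdomain at a cross point, take
$w=I_h\min\{1,(2/\ell)\log_+(1/(\tau_0r))\}$, and let $w=0$ elsewhere. Then
$a_{\tau_0}(w,w)\le C/\ell$. In an adjacent subdomain, for $r\ge h$, the
function $G_{\tau_0}w$ equals $-w/2$ on one side through the cross point and
zero on the other. Its angular derivative alone therefore has energy at least
$c\ell$, so that $s(\tau_0)\ge c\ell$. Consequently, for suitable $C_2$ and
$c_2$, every $\lambda\in[C_2,c_2\ell^2]$ is the largest eigenvalue of
$G_\tau^*G_\tau$ for some $\tau\in[\tau_0,1/h]$.

We next construct a wave of frequency $\tau$ in the variable $x_3$. Put
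$L'=L-h$ and $\omega_j=2\pi j/L'$. For $0<\omega_jh<\pi$, the interpolants of
$\sin(\omega_jx_3)$ have mean zero on $(0,L')$. They are eigenfunctions of the
one-dimensional finite element Dirichlet problem, with eigenvalues
\[
\tau_j^2=\frac6{h^2}\,\frac{1-\cos\omega_jh}{2+\cos\omega_jh}.
\]
Two of them satisfy $|\tau_j-\tau|\le C/L$. Let $\zeta$ be a combination of
these two with $\int\zeta^2=1$ and $\int x_3\zeta=0$, extended by zero. Then
\begin{equation}\label{eq:wave}
\Big|\int\zeta'g'-\tau^2\int\zeta g\Big|\le\frac CL\,\|g'\|_{L^2(0,L')}
\end{equation}
for every one-dimensional finite element function $g$. Indeed, the left-hand
side vanishes for linear $g$, so we may assume $g(0)=g(L')=0$. In that case
\eqref{eq:wave} follows from $|\tau_j^2-\tau^2|/\tau_j\le C/L$.

Define $Jw=w(x_1,x_2)\zeta(x_3)$ and $J'v=\int v\zeta\,dx_3$. The function $Jw$
vanishes on the planes $x_3=jL$ and has mean zero on every subobject that is
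not contained in one of them. Hence $Jw\in\Wt$, whatever the selection of
constraints. Since $L'<H$, both $J$ and $J'$ commute with $E$, and both
preserve interior functions. Thus Lemma~\ref{lem:transfer} applies to
$V_1=W_\square$ and $V_2=\Wt$. By \eqref{eq:wave},
\[
\eta(w)\le\frac CL\|w\|_0\le C\sqrt{h/L}\;a_\tau(w,w)^{1/2}.
\]
As $J'J=I$, this also gives $\|Jw\|^2\ge a_\tau(w,w)/2$. The lemma now follows
from $\|G\|^2\le C_0\ell^2$. \qed
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We need one more tool, a lower bound for polynomial degrees. Controlling a
polynomial by its values on a fine grid goes back to Ehlich and Zeller
\cite{EZ}. The damping factor used below is an idea of Paturi \cite{Pa}.

\begin{lemma}\label{lem:poly}
Let $A\ge1$ and $\Delta(x)=A(1+x^2/\ell)$, and let $\ell$ be large in terms of
$A$. Suppose that $S'\subset[0,\infty)$ meets $[x-\Delta(x),x+\Delta(x)]$ for
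every $0\le x\le\ell/\log\ell$. Let $p$ have degree $d$, with $p(0)=1$ and
$|p(s^2)|\le1/2$ for all $s\in S'$.
\begin{enumerate}
\item[(a)] Then $d\ge c(A)\sqrt\ell$.
\item[(b)] If the intersection above contains an interval of length $1/\ell$
whenever $x\ge A\sqrt\ell$, then $d\ge c(A)\ell/\log\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sqrt\ell\le X\le\ell/\log\ell$, put $q(x)=p(x^2)(1-x^2/X^2)^d$. Let the
maximum $q_*\ge1$ of $|q|$ on $[-X,X]$ be attained at $x_0\ge0$. We have
$|p(x^2)|\le(4/3)^dq_*$ for $|x|\le X/2$. By the extremal growth of Chebyshev
polynomials, $|p(x^2)|\le(64/3)^dq_*$ for $|x|\le X$. Hence
$1-x_0^2/X^2\ge3/64$, and so $x_0\le0.98X$.

Write $\Delta=\Delta(x_0)$, which is at most $X/400$ for large $\ell$.
Bernstein's inequality gives $|q'|\le Cdq_*/X$ on $[-0.99X,0.99X]$. As
$|q|\le1/2\le q_*/2$ at a point within $\Delta$ of $x_0$, we obtain
\begin{equation}\label{eq:deg}
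d\ge cX/\Delta .
\end{equation}
For $X=\sqrt\ell$ we have $\Delta\le2A$, which proves (a).

For (b), suppose that $x_0\ge A\sqrt\ell$. Then
$\Delta\le2Ax_0^2/\ell\le x_0/2$. Let $I\subset S'$ be the interval given by
the hypothesis at $x_0$. On the complex disc $|z-x_0|\le4\Delta$, the
Bernstein--Walsh inequality gives $|q(z)|\le q_*e^{Cd\Delta/X}$. In this disc
slit along $I$, the harmonic measure of $I$ at $x_0$ is at least
$c/\log(\Delta/|I|)\ge c/\log\ell$. This follows by comparison with the Green
function of $\mathbb C\setminus I$. The two-constants theorem \cite{Ra} now
yields the first of the inequalities
\[
q_*\exp\Big(-\frac{Cd\Delta\log\ell}X\Big)\le\max_I|q|
\le\frac12\exp\Big(-\frac{dx_0^2}{4X^2}\Big).
\]
The second holds because $x\ge x_0/2$ on $I$. Together they imply
$X>\ell/(8CA\log\ell)$, where we may take $C\ge1$. If we choose
$X=\ell/(8CA\log\ell)$, we must therefore have $x_0<A\sqrt\ell$. Then
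$\Delta\le A(1+A^2)$, and (b) follows from \eqref{eq:deg}. \qed
\end{proof}

We can now prove the two main results, in the setting of
Section~\ref{sec:model}.

\begin{theorem}\label{thm:2d}
Let $n=2$, let all subedges and vertices be constrained, and let
$0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] For all $N\ge2$ and $M=H/L\ge1$, and all $L/h$ above an absolute
constant, we have $c\ell^2\le\kappa\le C\ell^2$ and
\begin{equation}\label{eq:main}
c\sqrt\ell\le\its(\eps)\le
C\log(1/\eps)\Big(\sqrt\ell+\frac\ell{\log(\ell M)}\Big).
\end{equation}
\item[(b)] Fix $M$, let $L/h$ be large in terms of $M$, and let $H/h$ be even.
Then, for all $N$ that are large in terms of $M$ and $L/h$,
\[
\its(\eps)\ge c(M)\,\frac\ell{\log\ell}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on $\kappa=s_1^2$ are the case $k=1$ of Lemma~\ref{lem:position}.
For the rest, it is enough to consider $\eps=1/2$.

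We begin with the lower bounds. Let $1\le x\le\ell/\log\ell$ and choose $k$
with $\sigma_{k+1}\le x\le\sigma_k$. Then $\sigma_k-x\le Cx^2/\ell$ and
$\sqrt\ell/k\le C(1+x^2/\ell)$. By Lemma~\ref{lem:position} and since $1\in S$,
the set $S$ satisfies the first hypothesis of Lemma~\ref{lem:poly} with an
absolute constant $A$. In view of \eqref{eq:it}, this proves the lower bound in
\eqref{eq:main}.

In the setting of (b), suppose that $\its(1/2)\le d$ for infinitely many $N$.
Along a subsequence, the sets $S\subset[1,\ell]$ converge in the Hausdorff
distance to a compact set $S'$, which contains the intervals $I_k$ of
Lemma~\ref{lem:bands}. Thus $S'$ satisfies both hypotheses of
Lemma~\ref{lem:poly}, with $A\ge C_1$ depending only on $M$. The polynomials
from \eqref{eq:it} are bounded at $d+1$ points with distinct limits, so a
subsequence of them converges. Its limit $p$ has $p(0)=1$ and $|p(s^2)|\le1/2$
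on $S'$. Hence $d\ge c(M)\ell/\log\ell$, which proves (b).

We turn to the upper bound. As in \cite{Gr89}, a narrow cluster is removed by
several roots rather than one. Put $\Lambda=\log(\ell M)$ and
$m=\lfloor\min\{\Lambda,\sqrt\ell\}/400\rfloor$. If $m=0$, the claim is the
Chebyshev estimate. Otherwise, let $b=(\ell/m)^2$. We claim that there are
numbers $\mu_j\le(2\ell/j)^2$, indexed by some of $j=1,\dots,2m$, such that
every eigenvalue $\lambda>b$ satisfies
\begin{equation}\label{eq:cluster}
|1-\lambda/\mu_j|\le e^{-\Lambda/20}\qquad\text{for some }j .
\end{equation}
Note that Lemma~\ref{lem:position} gives $s_i\le\ell/k$ whenever $i>\nu(k-1)$
and $k\le\sqrt\ell$. If $M\le\ell^4$, we take $\mu_j=\sigma_j^2$ for $j\le m$.
The relative error is then at most $C/\sqrt\ell$, by the same lemma. If
$M>\ell^4$, we take the $2m$ largest eigenvalues for $N=2$. The other
eigenvalues for $N=2$ are at most $\ell^2/(m+1)^2\le b-1$, so
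Lemma~\ref{lem:shield} gives the error $C\ell^2/M\le CM^{-1/2}$. In both cases
\eqref{eq:cluster} holds. We discard the $\mu_j$ that are not needed in
\eqref{eq:cluster}, so that $\mu_j\ge b/2$.

Let $p_0$ be the Chebyshev polynomial for $[1,b]$, normalized by $p_0(0)=1$, of
the least degree $d_0$ such that $|p_0|\le1/2$ on $[1,b]$. Then
$d_0\le C\ell/m$, and $|p_0(\lambda)|\le\frac12(8\lambda/b)^{d_0}$ for
$\lambda>b$. Put $d=2d_0+4m$ and
\[
p(\lambda)=p_0(\lambda)\prod_j(1-\lambda/\mu_j)^{r_j},\qquad
r_j=\Big\lceil\frac{40d}\Lambda\log\frac{8m}j\Big\rceil .
\]
Since $\sum_{j\le2m}\log(8m/j)\le2m\log(4e)\le5m$, we have
\[
\deg p\le d_0+2m+200dm/\Lambda\le d .
\]
On $[1,b]$, each linear factor has modulus at most one, so $|p|\le1/2$. If
$\lambda>b$ satisfies \eqref{eq:cluster}, each linear factor has modulus at
most $8\lambda/b\le(8m/j)^2$. Therefore
\[
|p(\lambda)|\le\tfrac12\,(8m/j)^{2d}\,e^{-r_j\Lambda/20}\le\tfrac12 .
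\]
Thus $\its(1/2)\le d\le C(\ell/m+m)$, which is the upper bound in
\eqref{eq:main}. \qed
\end{proof}

\begin{theorem}\label{thm:3d}
Let $n=3$, $N\ge2$ and $M\ge1$. Take any selection of subobjects for which the
preconditioner is defined and $\kappa\le C_0\ell^2$. If $L/h$ is large in terms
of $C_0$, and $\log2\le\log(1/\eps)\le(L/h)^{1/5}$, then
\[
c\,\ell\log(1/\eps)\le\its(\eps)\le C\,\ell\log(1/\eps),
\]
with constants that depend only on $C_0$.
\end{theorem}

\begin{proof}
The upper bound is the Chebyshev estimate. For the lower bound, let $p$ attain
\eqref{eq:it}, with degree $d$, and let $p_*$ be the maximum of $|p|$ on
$[C_2,c_2\ell^2]$. By Lemma~\ref{lem:dense}, every subinterval of length
$C\ell^2\sqrt{h/L}$ contains an eigenvalue. Markov's inequality therefore gives
\[
p_*\le\eps+Cd^2\sqrt{h/L}\;p_* .
\]
Hence either $d\ge c(L/h)^{1/4}$, which is at least $c\ell\log(1/\eps)$, or
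$p_*\le4\eps/3$. Since $p(0)=1$, the extremal property of Chebyshev polynomials
gives $p_*\ge e^{-Cd/\ell}$. In the second case we thus have
$d\ge c\ell\log(3/(4\eps))\ge c\ell\log(1/\eps)$. \qed
\end{proof}

\begin{remark}
Let $n=2$ and let $H/h$ be an even square. Passing from standard BDDC to
BDDC-SO with $L=\sqrt{Hh}$ divides the condition number by only $4+o(1)$, by
Lemma~\ref{lem:position}. Yet for sufficiently many subdomains, it lowers the
order of the iteration count from $\log(H/h)/\log\log(H/h)$ to
$\sqrt{\log(H/h)}$. The comparison of condition numbers in \cite{BMN} cannot
detect this gain.
\end{remark}

\begin{remark}
Theorem~\ref{thm:2d}(b) does require many subdomains. If the $\nu m$ largest
eigenvalues are removed one at a time, as in \cite{AL}, then
Lemma~\ref{lem:position} gives $\its(1/2)\le\nu m+C\ell/m$ for $m\le\sqrt\ell$.
For fixed $N$, the count is therefore of order $\sqrt\ell$ for every $M$.
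\end{remark}

\section{Conclusion}

For the Poisson problem on uniform Cartesian partitions, we have determined the
order of the worst-case PCG iteration count of BDDC-SO, at a fixed tolerance,
in three situations. In three dimensions it is $\log(L/h)$ whenever
\eqref{eq:bmn} holds, so the count implied by \cite{BMN} cannot be improved. In
two dimensions, with all subobjects constrained, it is $\sqrt{\log(L/h)}$ when
$\log(H/L)\ge\sqrt{\log(L/h)}$. It is $\log(L/h)/\log\log(L/h)$ when $H/L$ is
fixed, $H/h$ is even and the subdomains are sufficiently many. We have not
proved that the upper bound in \eqref{eq:main} is attained between these two
regimes.

The results are asymptotic and assume exact arithmetic. The constants have not
been optimized, and we make no claim about the size of the gain on meshes used
in practice. Lemma~\ref{lem:shield} relies on all cross points being congruent.
Unstructured partitions and the heterogeneous coefficients considered in
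\cite{BMN} would need a separate analysis.

\end{document}
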